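\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\hinf}{\mathcal{H}_\infty}
\newcommand{\htwo}{\mathcal{H}_2}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\title{Controller Order Bounds for Robust Synthesis:\\ Two Specifications versus Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
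We study the design of a linear controller that must satisfy several $\htwo$ and $\hinf$ bounds at once, a problem that is convex but infinite dimensional. We determine exactly which combinations of specifications can always be met by a controller of polynomial order. Two $\hinf$ specifications on arbitrary multivariable channels (the two-disk problem), or one specification of each type, can be met to tolerance $\varepsilon$ with order $\calO(n\log^2(\kappa/\varepsilon))$ whenever they are feasible. Here $n$ is the plant order and $\kappa$ bounds the size of the data and of a solution. For the two-disk problem we show that order $\Omega(n\log^2(1/\varepsilon))$ can be necessary. With three specifications, at least one of type $\hinf$, the order can be exponential and approximate feasibility is PSPACE-hard.
\end{abstract}

\section{Introduction}

Convex parameterizations of stabilizing controllers let a designer add closed loop requirements one after another without losing convexity \cite{boyd,sls}. The robust adaptive algorithm of Dean, Mania, Matni, Recht, and Tu \cite{dean18} is built on this idea. In each epoch it minimizes an $\htwo$ cost subject to one $\hinf$ constraint, into which two separate uncertainty bounds have been merged. Their demand forecasting example then adds further constraints. They remark that they know of no efficient way to solve the infinite-dimensional program, so they impose a decay rate on the response and truncate it. Their construction raises a basic question: what does each additional specification cost? A single $\htwo$ or $\hinf$ bound can be met by a controller of the order of the plant. In this paper we show that a second specification costs a squared logarithm, and that a third can cost an exponential.

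\paragraph{Related Work.}
The literature on multi-objective control is large. We discuss three parts of it.

\emph{Relaxations and truncations:}
Bernstein and Haddad \cite{bh} and Scherer, Gahinet, and Chilali \cite{sgc} obtain controllers of the plant order by solving conservative surrogates. The true problem is usually approached by expanding the Youla parameter in a fixed basis \cite{boyd,scherer,hindi}. Rates for finite impulse response (FIR) truncation appear in \cite{dean17,dean18,anderson}. They are expressed through an exponential decay bound on the response being approximated, which an optimal response need not satisfy.

\emph{Exact solutions:}
When all specifications are of type $\htwo$, finite order suffices \cite{kr}. Megretski \cite{megretski} showed that optimal mixed $\htwo/\hinf$ controllers are in general not rational. Closest to our upper bound is the work of Malik, Kargin, Hajar, and Hassibi \cite{malik}, on the full-information problem with both norms on the same channel. For scalar disturbances they describe the optimum by finitely many parameters and compute rational approximations to it. Dym, Helton, and Merino \cite{dhm} study optimality conditions for several $\hinf$ constraints. We know of no published order bound for the multivariable two-disk problem that is polynomial in $\log(1/\varepsilon)$.

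\emph{Computational complexity:}
The familiar hardness results for linear synthesis, such as those for static output feedback \cite{bt,ahmadi}, concern non-convex problems. Ours concerns a convex problem, with no restriction on the order or the structure of the controller.

\paragraph{Contributions.}
We show that (i) two specifications can be met with order $\calO(n\log^2(\kappa/\varepsilon))$, with no rank conditions and no relation between the two channels; (ii) this rate is optimal; and (iii) three specifications, one of them of type $\hinf$, force exponential order and are PSPACE-hard. The main step is an explicit linear system that approximately recovers the \emph{adjoint} of a central solution from causal quantities. Its size grows only like the squared logarithm of the inverse error.

\section{Problem Statement and Preliminaries}

We write $z$ for the unit delay, so that $\hinf$ consists of the matrix functions that are bounded and analytic in the unit disk. Plants and controllers have real coefficients. The $\htwo$ and $\hinf$ norms are $\norm{\cdot}_2$ and $\norm{\cdot}_\infty$, and $\deg$ is the McMillan degree. We are given stable rational matrices $T_i,U_i,V_i$ and types $\nu_i\in\{2,\infty\}$, and we seek a $p\times q$ matrix $Y\in\hinf$ such that
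\begin{equation}\label{eq:specs}
\norm{S_i(Y)}_{\nu_i}\le 1,\qquad S_i(Y):=T_i+U_iYV_i,\qquad i=1,\dots,\ell .
\end{equation}
We call $Y$ \emph{$\varepsilon$-feasible} if each of these norms is at most $1+\varepsilon$. The Youla parameterization puts output feedback problems in this form, and the resulting controller has order at most $\deg Y$ plus the order of the plant \cite{boyd}. Conversely, \eqref{eq:specs} is itself a feedforward control problem whose controller is $Y$.

\begin{assumption}\label{ass}
The matrices $T_i,U_i,V_i$ have degree at most $n\ge1$. For some $\kappa\ge2$, they and their first two derivatives are bounded by $\kappa$ on the closed disk, $n$ and all dimensions are at most $\kappa$, and \eqref{eq:specs} has a solution $Y_\circ\in\hinf$, not necessarily rational, with $\norm{Y_\circ}_\infty\le\kappa$.
\end{assumption}

Every feasible problem satisfies this assumption for some $\kappa$.

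\subsection{Preliminaries: System Level Synthesis}\label{sec:sls}

Consider $x_{k+1}=Ax_k+Bu_k+w_k$, and let $A_0=A+BK_0$ satisfy $\norm{A_0^k}\le C\rho^k$ with $\rho<1$. The responses achievable by stabilizing state feedback \cite{sls} are
\[
\Phi_x=z(I-zA_0)^{-1}(I+zBY),\qquad \Phi_u=K_0\Phi_x+zY,\qquad Y\in\hinf .
\]
Thus the robust program of \cite{dean17,dean18}, without the added decay constraints, has two specifications: a level for the LQR cost and a bound on $\norm{[\Phi_x;\Phi_u]}_\infty$. Separate bounds on $\norm{\Phi_x}_\infty$ and $\norm{\Phi_u}_\infty$ form a two-disk problem. In both cases $\kappa$ is polynomial in $C$, $1/(1-\rho)$, the dimensions, the norms of the matrices involved, and the levels and their inverses.

\subsection{Preliminaries: Rational Approximation}

For $Y=\sum_kY_kz^k$, let $\sigma_1(Y)\ge\sigma_2(Y)\ge\cdots$ be the singular values of the Hankel matrix $[Y_{i+j+1}]_{i,j\ge0}$, whose rank is $\deg Y$. We use three classical facts.
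\begin{itemize}
\item[(F1)] If $Y$ is stable and rational, then for each $k$ some stable $\widehat Y$ of degree at most $k$ satisfies $\norm{Y-\widehat Y}_\infty\le2\sum_{j>k}\sigma_j(Y)$ \cite{glover}.
\item[(F2)] For scalar $f\in\hinf$, some stable rational $r$ of degree at most $k$ satisfies $\sigma_1(f-r)=\sigma_{k+1}(f)$ \cite{aak}.
\item[(F3)] A real rational function of degree at most $k$, where $k\ge5$, differs from $|x|$ by at least $\frac12e^{-9\sqrt k}$ somewhere on $[-1,1]$ \cite{newman}.
\end{itemize}

\section{Order and Complexity Guarantees}

\subsection{Order Upper Bounds}

\begin{theorem}\label{thm:upper}
Let $\ell=2$, $\nu_1=\infty$, and $\nu_2\in\{2,\infty\}$, and suppose that Assumption~\ref{ass} holds. For every $\varepsilon\in(0,1)$ there is a rational $\varepsilon$-feasible $Y$ with
\[
\deg Y\le\calO\big(n\log^2(\kappa/\varepsilon)\big),\qquad \norm{Y}_\infty\le(\kappa/\varepsilon)^{\calO(1)} .
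\]
The implied constants are absolute.
\end{theorem}

If the specifications can be met with margin $\varepsilon$, then after rescaling the theorem meets them exactly. In the setting of Section~\ref{sec:sls}, the order depends on the decay rate only through $\log^2\frac1{1-\rho}$, whereas the FIR length in \cite{dean18} is proportional to $\frac1{1-\rho}$.

The idea of the proof is as follows. We take the $Y$ that minimizes a weighted sum of the entropies \cite{mg} of the two closed loops. Its optimality condition says that a certain gradient $G$ is analytic. The Hankel singular values of $Y$ are small if $Y^*$ is close, on the unit circle, to a function with few poles in the disk. We obtain such a function by solving a square linear system with $m=\calO(\log^2(\kappa/\varepsilon))$ blocks. Its coefficients involve $Y$, $G$, and the plant, but not $Y^*$. An energy estimate shows that the system is invertible throughout a convex set of parameters, so its determinant does not wind around the origin. By the argument principle, its solution has only $\calO(nm)$ poles. The full proof is in Appendices~\ref{app:center}--\ref{app:upper}.

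\subsection{Order Lower Bounds and Computational Hardness}

The dependence on $n$ and $\varepsilon$ in Theorem~\ref{thm:upper} cannot be improved.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,\varepsilon_0>0$ with the following property. For each $n$ there is a problem with two $\hinf$ specifications, satisfying Assumption~\ref{ass} with $\kappa=\calO(n)$, such that for $0<\varepsilon\le\varepsilon_0$ every $\varepsilon$-feasible $Y$ has $\deg Y\ge cn\log^2(1/\varepsilon)$.
\end{theorem}

A third specification changes the picture. In the \emph{approximate feasibility problem}, the input consists of $T_i,U_i,V_i$ with rational coefficients, and of $\kappa$ and $\varepsilon$ written in binary. The task is to distinguish the case where Assumption~\ref{ass} holds from the case where no $Y\in\hinf$ is $\varepsilon$-feasible.

\begin{theorem}\label{thm:three}
Let $\ell=3$ and $\nu_1=\infty$, and fix any $\nu_2,\nu_3\in\{2,\infty\}$.
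\begin{itemize}
\item[(a)] For each $k$ there is an input of $k^{\calO(1)}$ bits, satisfying Assumption~\ref{ass} and with $\varepsilon\ge2^{-\calO(k)}$, for which every $\varepsilon$-feasible $Y$ has $\deg Y\ge2^k$.
\item[(b)] The approximate feasibility problem is PSPACE-hard.
\end{itemize}
Both statements hold with $U_i,V_i$ constant and $T_i$ affine in $z$.
\end{theorem}

The reason is that three specifications can simulate any number of frequency-wise matrix inequalities. Such inequalities can force one entry of the controller to be the square of another, and so generate exponentially long delays. The proofs are in Appendices~\ref{app:lower} and~\ref{app:three}. Together, our results classify all combinations of specifications.

\begin{coro}\label{cor}
Fix the numbers $\ell_\infty$ and $\ell_2$ of specifications of each type. Under Assumption~\ref{ass}, the least degree of an $\varepsilon$-feasible $Y$ is bounded by a polynomial in $n$, the dimensions, and $\log(\kappa/\varepsilon)$ if and only if
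\[
\ell_\infty=0\qquad\text{or}\qquad \ell_\infty+\ell_2\le2 .
\]
Moreover, in the setting of Theorem~\ref{thm:upper}, approximate feasibility is in NP.
\end{coro}

\section{Conclusions and Future Work}

Convexity alone does not keep multi-objective synthesis small. Any trade-off between an $\hinf$ norm and one other norm is attained, to high accuracy, by controllers of nearly the plant order. With three norms this fails, and unless $\mathrm{P}=\mathrm{PSPACE}$ no polynomial-time method, whether based on Riccati equations, matrix inequalities, or anything else, can solve the general problem.

Two limitations should be noted. First, Theorem~\ref{thm:upper} is an existence result. We do not know whether its controller can be found in polynomial time for the general two-disk problem. Second, Theorem~\ref{thm:three} uses exponentially small tolerances and large weights, so it does not exclude running times polynomial in $\kappa/\varepsilon$. It would also be interesting to place the $\mathcal L_1$ safety constraints of \cite{dean18} in this classification.

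\begin{thebibliography}{99}\small
\bibitem{aak} V. Adamjan, D. Arov, and M. Krein. Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur--Takagi problem. \emph{Math. USSR Sbornik}, 15, 1971.
\bibitem{ahmadi} A. A. Ahmadi, A. Chaudhry, I. Narang, and Y. Tang. Complexity of output feedback stabilization. arXiv:2609.20636, 2026.
\bibitem{anderson} J. Anderson, J. Doyle, S. Low, and N. Matni. System level synthesis. arXiv:1904.01634, 2019.
\bibitem{bh} D. Bernstein and W. Haddad. LQG control with an $H_\infty$ performance bound: a Riccati equation approach. \emph{IEEE Trans. Automat. Control}, 34, 1989.
\bibitem{bt} V. Blondel and J. Tsitsiklis. A survey of computational complexity results in systems and control. \emph{Automatica}, 36, 2000.
\bibitem{boyd} S. Boyd and C. Barratt. \emph{Linear Controller Design: Limits of Performance}. Prentice Hall, 1991.
\bibitem{dean17} S. Dean, H. Mania, N. Matni, B. Recht, and S. Tu. On the sample complexity of the linear quadratic regulator. arXiv:1710.01688, 2017.
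\bibitem{dean18} S. Dean, H. Mania, N. Matni, B. Recht, and S. Tu. Regret bounds for robust adaptive control of the linear quadratic regulator. arXiv:1805.09388, 2018.
\bibitem{dhm} H. Dym, J. W. Helton, and O. Merino. Multidisk problems in $H^\infty$ optimization: a method for analysing numerical algorithms. \emph{Indiana Univ. Math. J.}, 51, 2002.
\bibitem{glover} K. Glover. All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. \emph{Int. J. Control}, 39, 1984.
\bibitem{hindi} H. Hindi, B. Hassibi, and S. Boyd. Multiobjective $H_2/H_\infty$-optimal control via finite dimensional $Q$-parametrization and linear matrix inequalities. \emph{American Control Conference}, 1998.
\bibitem{kaplan} S. Kaplan. Abstract boundary value problems for linear parabolic equations. \emph{Ann. Scuola Norm. Sup. Pisa}, 20, 1966.
\bibitem{kr} P. Khargonekar and M. Rotea. Multiple objective optimal control of linear systems: the quadratic norm case. \emph{IEEE Trans. Automat. Control}, 36, 1991.
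\bibitem{malik} V. Malik, T. Kargin, J. Hajar, and B. Hassibi. Optimal infinite-horizon mixed $H_2/H_\infty$ control. arXiv:2409.20020, 2024.
\bibitem{megretski} A. Megretski. On the order of optimal controllers in the mixed $H_2/H_\infty$ control. \emph{IEEE Conference on Decision and Control}, 1994.
\bibitem{mg} D. Mustafa and K. Glover. \emph{Minimum Entropy $H_\infty$ Control}. Springer, 1990.
\bibitem{newman} D. J. Newman. Rational approximation to $|x|$. \emph{Michigan Math. J.}, 11, 1964.
\bibitem{plaisted} D. Plaisted. New NP-hard and NP-complete polynomial and integer divisibility problems. \emph{Theoret. Comput. Sci.}, 31, 1984.
\bibitem{scherer} C. Scherer. Multiobjective $H_2/H_\infty$ control. \emph{IEEE Trans. Automat. Control}, 40, 1995.
\bibitem{sgc} C. Scherer, P. Gahinet, and M. Chilali. Multiobjective output-feedback control via LMI optimization. \emph{IEEE Trans. Automat. Control}, 42, 1997.
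\bibitem{sm} L. Stockmeyer and A. Meyer. Word problems requiring exponential time. \emph{STOC}, 1973.
\bibitem{sls} Y.-S. Wang, N. Matni, and J. Doyle. A system-level approach to controller synthesis. \emph{IEEE Trans. Automat. Control}, 64, 2019.
\end{thebibliography}

\appendix

\section{The Central Solution}\label{app:center}

In Appendices~\ref{app:center} and~\ref{app:upper}, we put $\chi=\kappa/\varepsilon$ and write $\poly$ for a quantity $\chi^{\calO(1)}$ with an absolute exponent. Integrals without limits are averages over $z=e^{i\omega}$, and a dot denotes $d/d\omega$.

\subsection{Regularization}

Replace $U_i$ by $[U_i;\delta I]$ and $V_i$ by $[V_i,\ \delta I]$, and pad $T_i$ with zeros. The old $S_i$ is a submatrix of the new one. For a suitable $\delta=1/\poly$, the new norms at $Y_\circ$ are at most $1+\varepsilon/8$.

As $\rho\uparrow1$, the difference between $S_i(Y_\circ(\rho\,\cdot))(z)$ and $S_i(Y_\circ)(\rho z)$ tends to zero uniformly. So we may replace $Y_\circ$ by a Taylor polynomial of $Y_\circ(\rho\,\cdot)$, bounded by $2\kappa$, at which the norms are at most $1+\varepsilon/4$. Now divide each $S_i$ by $1+\varepsilon/2$. The norms at $Y_\circ$ become at most $1-\varepsilon/6$.

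For $\norm{S}\le1$ let $F(S)=-\log\det(I-S^*S)\in[0,\infty]$, and define
\[
\mathcal E(Y)=\mu_1\int F(S_1(Y))+\mu_2\int F(S_2(Y)) .
\]
If $\nu_2=\infty$, take $\mu_1=\mu_2=1$. If $\nu_2=2$, replace $S_2$ by $S_2/R$ and take $\mu_2=R^2$. Since $x\le-\log(1-x)\le x/(1-x)$, the second term then dominates the squared $\htwo$ norm of the unscaled map. For a large enough $R=\poly$, this term is at most $1-\varepsilon/6$ at $Y_\circ$. We then choose $\mu_1=1/\poly$ so small that $\mathcal E(Y_\circ)\le1$.

In both cases we have the following.
\begin{itemize}
\item[(R1)] On the circle, $U_i^*U_i\succeq I/\poly$ and $V_iV_i^*\succeq I/\poly$. Also $\norm{S_i(Y_\circ)}_\infty\le1-1/\poly$ and $1/\poly\le\mu_i\le\poly$.
\item[(R2)] If $\norm{S_i(Y)}_\infty\le1$ for $i=1,2$ and $\mathcal E(Y)\le\mathcal E(Y_\circ)$, then $Y$ is $\varepsilon/2$-feasible for the original problem.
\end{itemize}

\subsection{Existence and margin}

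\begin{proposition}\label{prop:center}
There is a $Y\in\hinf$, continuous on the closed disk, with $\mathcal E(Y)\le\mathcal E(Y_\circ)$, $\norm{Y}_\infty\le\poly$, and $\norm{S_i(Y)}_\infty\le1-1/\poly$, such that
\[
G:=\mu_1g_1+\mu_2g_2,\qquad g_i:=V_i(I-S_i^*S_i)^{-1}S_i^*U_i,
\]
extends from the circle to a continuous function on the closed disk that is analytic inside.
\end{proposition}

\begin{proof}
For a matrix $D$, write $\widehat D=\left[\begin{smallmatrix}0&D\\D^*&0\end{smallmatrix}\right]$. Let $X=I+\widehat S\preceq2I$ and $w=\Tr X^{-1}$. Then $F(S)=-\log\det X$ is convex, with first and second derivatives
\[
dF[D]=-\Tr(X^{-1}\widehat D),\qquad H[D]=\norm{X^{-1/2}\widehat DX^{-1/2}}_F^2\ge\tfrac12\norm{D}_F^2 .
\]
For square matrices $M$ of the appropriate size,
\begin{equation}\label{eq:barrier}
|dF[D]|\le w\norm{D},\qquad |dw[D]|\le w\sqrt{H[D]},\qquad |dF[MD]|,\ |dF[DM]|\le3\norm{M}\sqrt{wH[D]} .
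\end{equation}
For the last bound, write $dF[MD]=-2\re\Tr\big(X^{-1/2}\diag(M,0)X^{1/2}\cdot X^{-1/2}\widehat DX^{-1/2}\big)$ and apply Cauchy--Schwarz. The case $DM$ is symmetric.

Fix $N\ge\deg Y_\circ$. By (R1), the real matrix polynomials of polynomial degree at most $N$ with $\norm{S_i}_\infty\le1$ form a compact set, on which $\norm{Y}_\infty\le\poly$. By Fatou's lemma, $\mathcal E$ has a minimizer $Y$ on this set. Its derivative in the direction $Y_\circ-Y$ is nonnegative. By convexity and monotone convergence, this says that
\[
\sum_i\mu_i\int\Tr\big(I-X_i^{-1}X_i(Y_\circ)\big)\ge0 .
\]
Since $X_i(Y_\circ)\succeq I/\poly$, we get $\int w_i\le\poly$. The function $\lambda_{\min}(X_i)$ is Lipschitz in $\omega$ and has an integrable reciprocal, so it never vanishes. Thus $Y$ is an interior minimizer, and
\begin{equation}\label{eq:stat}
\sum_i\mu_i\int dF[U_i\Delta V_i]=2\re\int\Tr(G\Delta)=0
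\end{equation}
for all real polynomials $\Delta$ of polynomial degree at most $N$.

We now find bounds that do not depend on $N$. With $\dagger$ denoting the pseudoinverse, and up to terms bounded by $\poly$,
\[
\dot S_i=U_i\dot YV_i,\qquad \ddot S_i=U_i\ddot YV_i+2\dot U_iU_i^\dagger\dot S_i+2\dot S_iV_i^\dagger\dot V_i .
\]
Put $H_i=H[\dot S_i]$. The second derivative of the periodic function $F(S_i)$ is $H_i+dF[\ddot S_i]$, and it has mean zero. Using \eqref{eq:stat} with $\Delta=\ddot Y$, and then \eqref{eq:barrier},
\[
\sum_i\mu_i\int H_i\le\poly\sum_i\int\big(\sqrt{w_iH_i}+w_i\big) .
\]
Hence $\int H_i\le\poly$. By \eqref{eq:barrier}, the total variation of $\sqrt{w_i}$ is at most $\pi\int\sqrt{w_iH_i}\le\poly$. Therefore $\sup w_i\le\poly$, which is the claimed margin.

We also have $\norm{\dot Y}_2\le\poly$. By Arzel\`a--Ascoli, the minimizers converge uniformly along a subsequence as $N\to\infty$. The limit keeps all the bounds and satisfies \eqref{eq:stat} for every real polynomial $\Delta$. Its $G$ is continuous and has real Fourier coefficients, so those of nonpositive index vanish.
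\end{proof}

\subsection{Each specification as a Hermitian form}

Let $E=[I_p;0]$ and $\Psi=[Y;I_q]$, with $Y$ as in Proposition~\ref{prop:center}.

\begin{lemma}\label{lem:forms}
There are rational matrices $J_1,J_2$ of size $p+q$ and degree $\calO(n)$, Hermitian and without poles on the circle, such that on the circle
\begin{equation}\label{eq:blocks}
\mat{E&\Psi}^*J_i\mat{E&\Psi}=\mat{A_i&B_i\\B_i^*&-C_i},\qquad g_i=C_i^{-1}B_i^*,
\end{equation}
where $I/\poly\preceq A_i,C_i\preceq\poly\cdot I$ and $\norm{B_i}\le\poly$.
\end{lemma}

\begin{proof}
Drop the index $i$. Let $J$ be the matrix of the Hermitian form
\[
(y,x)\mapsto\max\{|T\xi+Uy|^2-|\xi|^2:\ V\xi=x\} .
\]
On $\ker V$, the map $T$ agrees with the strict contraction $S$, so the maximum is finite. Write $\xi=V^\dagger x+(I-V^\dagger V)\zeta$ and subtract $|V^\dagger V\zeta|^2$, which does not change the maximum. The resulting form is negative definite in $\zeta$. So $J$ is a Schur complement of a matrix obtained from $T,U,V$ and their adjoints by a bounded number of sums, products, and inversions. Thus $\deg J=\calO(n)$.

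Let $\Omega=(I-S^*S)^{-1}$ and $C=(V\Omega V^*)^{-1}$. At the point $Ey+\Psi x$, the function being maximized is $|S\xi+Uy|^2-|\xi|^2$. Completing the square shows that its maximum is
\[
\ip{Uy}{(I+S\Omega S^*)Uy}-\ip{x-gy}{C(x-gy)} .
\]
This gives $B^*=Cg$ and all the bounds except the lower bound on $A$. For that, take $x=0$ and $\xi=0$ to get $A\succeq U^*U$.
\end{proof}

\section{A Linear System for the Adjoint}\label{app:linear}

This appendix concerns constant matrices only. Fix $\tau\ge1$ and an integer $L\ge1$. Following Newman \cite{newman}, we use geometrically spaced nodes
\[
s_j=2^{j/L},\qquad r_j=\sqrt{s_j},\qquad |j|\le L^2 .
\]
There are $m=2L^2+1$ of them, and $s_0=1$. Define $D=\diag(s_j)$ and
\[
\Gamma_{jk}=\frac1{s_j+s_k},\qquad P_{jk}=\frac{\tau}{(1+r_j)(1+r_k)(r_j+r_k)},\qquad u=\Gamma^{-1}\mathbf 1 .
\]
The matrix $\Gamma$ is the Gram matrix of the reproducing kernels at the $s_j$ in the Hardy space $H^2$ of the right half-plane, so it is positive definite. These matrices act on sequences $a=(a_j)$ of vectors through the index. We write $\norm{a}_\Gamma^2=\sum_j\ip{a_j}{(\Gamma a)_j}$.

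\begin{lemma}\label{lem:nodes}
The following hold.
\begin{itemize}
\item[(a)] $\Gamma^{-1}D\Gamma=u\mathbf 1^\top-D$.
\item[(b)] $u_0\ne0$, $|a_0|\le|u_0|\norm{a}_\Gamma$, and $|(\Gamma a)_0|\le\norm{a}_\Gamma$.
\item[(c)] The matrices $\Gamma^\pm_{jk}=\frac12(r_j^{\pm1}+r_k^{\pm1})\Gamma_{jk}$ are positive semidefinite, and $\Gamma^++\Gamma^-\succeq\Gamma$.
\item[(d)] $\big|\sum_jr_j^{-1}u_j(Pa)_j\big|\le\calO(1)\,\tau\,2^{-L/8}\norm{a}_\Gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
The identity $D\Gamma+\Gamma D=\mathbf 1\mathbf 1^\top$ gives (a). It also gives $\Gamma^{-1}D+D\Gamma^{-1}=uu^\top$, so $(\Gamma^{-1})_{00}=u_0^2/2$. As $\Gamma_{00}=1/2$, part (b) follows by Cauchy--Schwarz.

The functions $s^{1/2}$, $s^{-1/2}$, and $s^{1/2}+s^{-1/2}-1$ have nonnegative real part in the right half-plane. Their Pick matrices are therefore positive semidefinite, which is (c).

For (d), let $\mathfrak b(x)=\prod_j\frac{x-s_j}{x+s_j}$. Then $\sum_ju_j/(x+s_j)=1-\mathfrak b(x)$, because both sides are combinations of the functions $1/(x+s_j)$ that equal $1$ at every node. Define
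\[
F_k(r)=\frac1{(1+r)(1+r_k)(r+r_k)},\qquad f_y(s)=\frac1{(1+\sqrt s)(\sqrt s+iy)} .
\]
The Poisson formula gives $F_k(r_j)/r_j=\frac1\pi\int_{\mathbb R}F_k(iy)\,dy/(s_j+y^2)$, and Cauchy's theorem gives $\int_{\mathbb R}F_k(iy)\,dy=0$. Since $F_k(iy)=f_y(s_k)/(1+iy)$, we obtain
\[
\sum_jr_j^{-1}u_j(Pa)_j=-\frac\tau\pi\int_{\mathbb R}\frac{\mathfrak b(y^2)}{1+iy}\sum_kf_y(s_k)a_k\,dy .
\]
The inner sum has norm at most $\norm{f_y}_{H^2}\norm{a}_\Gamma$. For $\re s>0$ we have $|\arg\sqrt s|\le\pi/4$, and so
\[
|f_y(s)|^2\le\frac{\calO(1)}{(1+|s|)(|s|+y^2)}\le\frac{\calO(1)}{(1+|s|)\,|s|^{3/4}\,|y|^{1/2}} .
\]
Thus $\norm{f_y}_{H^2}\le\calO(1)|y|^{-1/4}$. On $[0,\infty)$ we have $|\mathfrak b|\le1$. On $[2^{-L},2^L]$ we have $|\mathfrak b|\le3^{-L}$, since at least $L$ nodes lie within a factor $2$ of each point. Hence $\int_{\mathbb R}|\mathfrak b(y^2)|\,|y|^{-1/4}(1+|y|)^{-1}dy=\calO(2^{-L/8})$.
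\end{proof}

Given matrices $J_1,J_2,Y,G$ and a vector $h\in\C^p$, we consider a linear system in the unknowns $a_j\in\C^p$, $\beta_j\in\C^q$, and $w\in\C^q$. With $\alpha=\Gamma a$ and $\phi=Pa$, it reads
\begin{equation}\label{eq:system}
\begin{aligned}
s_jJ_1\big[E(\alpha_j+\mu_1\phi_j)+\Psi\beta_j\big]+J_2\big[E(\alpha_j+\mu_2\phi_j)+\Psi(G\phi_j-\beta_j)\big]&=\mat{h\\w}\quad\text{for all }j,\\
\textstyle\sum_jr_j^{-1}u_j\beta_j&=0 .
\end{aligned}
\end{equation}
There are $m(p+q)+q$ equations and equally many unknowns. No adjoint of $Y$ or $G$ appears.

\begin{proposition}\label{prop:adjoint}
For every $\Lambda\ge2$ and $\eta\in(0,1)$ there are $\tau$ and $L=\calO(\log(\Lambda/\eta))$ with the following property. Suppose that \eqref{eq:blocks} holds, that $G=\mu_1g_1+\mu_2g_2$, and that
\begin{equation}\label{eq:convex}
\Lambda^{-1}I\preceq A_i,C_i\preceq\Lambda I,\qquad\norm{B_i}\le\Lambda,\qquad\Lambda^{-1}\le\mu_i\le\Lambda .
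\end{equation}
Then \eqref{eq:system} has a unique solution, and it satisfies $|w+Y^*h|\le\eta|h|$.
\end{proposition}

\begin{proof}
Here $\lesssim$ hides factors $\Lambda^{\calO(1)}$. Take any solution, and put
\[
b_j=\beta_j-\mu_1g_1\phi_j,\qquad c=\Gamma^{-1}b,\qquad d=w+Y^*h,\qquad \widetilde A_i=\mu_i(A_i+B_iC_i^{-1}B_i^*) .
\]
The two brackets in \eqref{eq:system} equal $E\alpha_j+\mu_1(E+\Psi g_1)\phi_j+\Psi b_j$ and $E\alpha_j+\mu_2(E+\Psi g_2)\phi_j-\Psi b_j$. By \eqref{eq:blocks}, $\Psi^*J_i(E+\Psi g_i)=0$. Multiplying \eqref{eq:system} by $E^*$ and by $\Psi^*$ therefore gives
\begin{align}
(s_j\widetilde A_1+\widetilde A_2)\phi_j+(s_jA_1+A_2)\alpha_j+(s_jB_1-B_2)b_j&=h,\label{eq:top}\\
(s_jB_1+B_2)^*\alpha_j+(C_2-s_jC_1)b_j&=d.\label{eq:bottom}
\end{align}
Apply $\Gamma^{-1}$ to \eqref{eq:bottom}. By Lemma~\ref{lem:nodes}(a),
\begin{equation}\label{eq:bottom2}
-(s_jB_1-B_2)^*a_j+(s_jC_1+C_2)c_j=u_jd',
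\end{equation}
where $d'=d-B_1^*\sum_ka_k+C_1\sum_kc_k$ does not depend on $j$. Taking $j=0$ in \eqref{eq:bottom} and \eqref{eq:bottom2}, and using Lemma~\ref{lem:nodes}(b), we find
\begin{equation}\label{eq:dd}
|d|+|d'|\lesssim\norm{a}_\Gamma+\norm{c}_\Gamma .
\end{equation}

Now pair \eqref{eq:top} with $a_j/r_j$ and \eqref{eq:bottom2} with $b_j/r_j$, sum over $j$, and take real parts. The weight $s_j^{-1/2}$ makes the terms from both specifications positive at once, in the spirit of the half-derivative estimates for parabolic equations \cite{kaplan}. We examine each kind of term.

The terms containing $B_1$ and $B_2$ cancel. The terms containing $A_i$ and $C_i$ sum to
\[
\ip{a}{(\Gamma^+\otimes A_1+\Gamma^-\otimes A_2)a}+\ip{c}{(\Gamma^+\otimes C_1+\Gamma^-\otimes C_2)c}\ge\Lambda^{-1}\big(\norm{a}_\Gamma^2+\norm{c}_\Gamma^2\big),
\]
by Lemma~\ref{lem:nodes}(c). By the definition of $P$, the terms containing $\widetilde A_i$ sum to
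\[
\frac\tau2\ip{x_1}{\widetilde A_1x_1}+\frac\tau2\ip{x_2}{\widetilde A_2x_2},\qquad x_1=\sum_j\frac{a_j}{1+r_j},\qquad x_2=\sum_j\frac{a_j}{r_j(1+r_j)} .
\]
The right side is $\re\ip{x_1+x_2}{h}+\re\ip{\sum_jr_j^{-1}u_jb_j}{d'}$. By the last equation of \eqref{eq:system},
\[
\textstyle\sum_jr_j^{-1}u_jb_j=-\mu_1g_1\sum_jr_j^{-1}u_j(Pa)_j .
\]
So Lemma~\ref{lem:nodes}(d) and \eqref{eq:dd} give
\[
\tau\big(|x_1|^2+|x_2|^2\big)+\norm{a}_\Gamma^2+\norm{c}_\Gamma^2\lesssim|h|\big(|x_1|+|x_2|\big)+\tau2^{-L/8}\big(\norm{a}_\Gamma^2+\norm{c}_\Gamma^2\big) .
\]
For a suitable $L=\calO(\log(\Lambda\tau))$, the last term is absorbed on the left. It follows that
\[
|d|\lesssim\norm{a}_\Gamma+\norm{c}_\Gamma\lesssim|h|/\sqrt\tau .
\]
If $h=0$, then $a$, $c$, and $d$ vanish, and hence so do $\beta$ and $w$. The square system is therefore invertible. Taking $\tau=\Lambda^{\calO(1)}/\eta^2$ completes the proof.
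\end{proof}

\section{Upper Bound}\label{app:upper}

\begin{proposition}\label{prop:hankel}
For every $\eta\in(0,1)$, the function $Y$ of Proposition~\ref{prop:center} satisfies $\sigma_{k+1}(Y)\le\eta$ for some $k=\calO(n\log^2(\chi/\eta))$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:forms}, Proposition~\ref{prop:adjoint} applies at every point of the circle with one value $\Lambda=\poly$. Let $\mathcal M(z)$ be the matrix of \eqref{eq:system}, and define $W(z)$ by $w=-W(z)h$. Then $\norm{W-Y^*}\le\eta$ on the circle.

Through \eqref{eq:blocks}, the matrix of \eqref{eq:system} is a continuous function of $(Y,A_i,B_i,C_i)_{i=1,2}$. It is invertible on the whole convex set described by \eqref{eq:convex}, with $Y$ arbitrary. As $z$ traverses the circle, these parameters trace a loop in that set, and the loop can be contracted to a point. Hence $\det\mathcal M$ has winding number zero.

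By the inner-coprime factorization of $[J_1,\ J_2]$, there is a rational inner matrix $\Theta$ of size $p+q$ and degree $\calO(n)$ such that $\Theta J_1$ and $\Theta J_2$ have no poles in the closed disk. Multiply each of the $m$ node equations by $\Theta$, and call the new matrix $\mathcal N$. Since $Y$ and $G$ are analytic, $\mathcal N$ is analytic in the disk and continuous up to the circle. Its determinant has winding number $k=m\deg\Theta=\calO(n\log^2(\chi/\eta))$. Consequently $\mathcal NH^2$ has codimension $k$ in the vector Hardy space $H^2$ of the disk.

Let $P_-$ be the projection onto negative Fourier modes. The Hankel operator $f\mapsto P_-(\mathcal N^{-1}f)$ on $H^2$ vanishes on $\mathcal NH^2$, so it has rank at most $k$. The function $W$ is the product of a constant matrix, $\mathcal N^{-1}$, and an analytic matrix, so its Hankel operator also has rank at most $k$. That operator is within $\eta$ of the Hankel operator of $Y^*$, whose singular values are the $\sigma_j(Y)$.
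\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Applying Proposition~\ref{prop:hankel} with $\eta,\eta/2,\eta/4,\dots$ gives
\[
\sum_{j>k}\sigma_j(Y)=\calO\big(\eta n\log^2(\chi/\eta)\big)\qquad\text{for some } k=\calO\big(n\log^2(\chi/\eta)\big) .
\]
Passing from $Y$ to $Y(\rho\,\cdot)$ multiplies the Hankel matrix on both sides by contractions, and $Y(\rho\,\cdot)\to Y$ uniformly as $\rho\uparrow1$. The Taylor polynomials of $Y(\rho\,\cdot)$ converge uniformly, and their Hankel matrices converge in trace norm. Applying (F1) to such a polynomial yields a $\widehat Y$ of degree at most $k$ with $\norm{Y-\widehat Y}_\infty=\calO(\eta n\log^2(\chi/\eta))$. For a suitable $\eta=1/\poly$, this is at most $\varepsilon/(2\kappa^3)$. By (R2), $\widehat Y$ is $\varepsilon$-feasible.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Since specifications may be repeated, Theorems~\ref{thm:upper} and~\ref{thm:three}(a) cover every case with $\ell_\infty\ge1$.

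The case $\ell_\infty=0$ is classical \cite{kr}, and we recall the argument. Minimize $\max_i\norm{S_i(Y)}_2^2+\varepsilon\kappa^{-3}\norm{Y}_2^2$. The minimizer is $\varepsilon$-feasible, and by Lagrange duality it minimizes a convex combination of these regularized costs. After vectorizing $Y$, that is a regular $\htwo$ model matching problem. Its solution is stable and rational, of degree polynomial in $n$ and the dimensions.

For membership in NP, apply Theorem~\ref{thm:upper} with $\varepsilon/2$, and replace $Y$ by $Y(\rho\,\cdot)$ with $1-\rho=1/\poly$. This adds at most $\varepsilon/4$ to each norm. If $k=\deg Y$, the entries now have a common denominator $\prod_{j\le k}(1-\lambda_jz)$ with $|\lambda_j|\le\rho$. Its modulus lies between $(1-\rho)^k$ and $2^k$ on the closed disk. Rounding all coefficients to $\calO((k+1)\log\chi)$ bits therefore preserves stability and $\varepsilon$-feasibility. Both properties can be checked in polynomial time, using the Schur--Cohn test, Lyapunov equations, and Sturm sequences.
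\end{proof}

\section{Lower Bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Below, $C$ denotes absolute constants. Let $Y$ be $n\times n$, put $X=\frac z2I+z^2Y$, and impose
\[
\norm{X-I}_\infty\le\sqrt2,\qquad\norm{X+I}_\infty\le\sqrt2 .
\]
The lens $\mathcal D=\{\zeta:|\zeta\pm1|<\sqrt2\}$ has right angles at $\pm i$. It is the conformal image of the disk under the map $\varphi$ given by
\[
\frac{1+i\varphi}{1-i\varphi}=\Big(\frac{1+iz}{1-iz}\Big)^{1/2} .
\]
This map has real coefficients, satisfies $\varphi(z)=z/2+\calO(z^3)$, and is $\frac12$-H\"older on the closed disk. Thus $X=\varphi I$ is feasible.

Let $Y$ be $\varepsilon$-feasible of degree $k$. For a unit vector $v\in\C^n$, the function $v^*Xv$ takes values in $(1+C\varepsilon)\mathcal D$. So $\psi=\varphi^{-1}(v^*Xv/(1+C\varepsilon))$ is bounded by $1$ and has $\psi'(0)=1/(1+C\varepsilon)$. It follows that $\norm{\psi-z}_2^2\le2C\varepsilon$, and hence that $\norm{v^*Xv-\varphi}_2\le C\varepsilon^{1/4}$.

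We have $\norm{f(\rho\,\cdot)}_\infty\le\norm{f}_2/\sqrt{1-\rho}$ for every scalar analytic $f$, and $\norm{\varphi(\rho\,\cdot)-\varphi}_\infty\le C\sqrt{1-\rho}$. Also, the norm of a matrix is at most twice its numerical radius. With $1-\rho=\varepsilon^{1/4}$, these facts give
\[
\norm{X(\rho\,\cdot)-\varphi I}_\infty\le C\varepsilon^{1/8} .
\]
Now $\deg X\le k+3n$, and the Hankel singular values of $\varphi I$ are those of $\varphi$, each repeated $n$ times. Therefore $\sigma_{j+1}(\varphi)\le C\varepsilon^{1/8}$ for $j=\lfloor k/n\rfloor+3$.

By (F2), after matching constant terms, some rational $r$ of degree at most $j$ has $\norm{r-\varphi}_2\le C\varepsilon^{1/8}$. Dilating once more, we may assume that $\norm{r-\varphi}_\infty\le C\varepsilon^{1/16}$. On the segment from $0$ to $i$, the variable $x=(1+iz)/(1-iz)$ ranges over $[0,1]$. There $\re\frac{1+ir}{1-ir}$ is a real rational function of $x$, of degree at most $2j$, that lies within $C\varepsilon^{1/16}$ of $\sqrt x$. Substituting $x^2$ for $x$ and applying (F3) gives $e^{-18\sqrt j}\le C\varepsilon^{1/16}$, which proves the claim.
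\end{proof}

\section{Three Specifications}\label{app:three}

\subsection{Simulating many inequalities}

By a \emph{system} we mean an inequality
\[
H(z,y(z))+H(z,y(z))^*\succeq0\qquad\text{for almost every }|z|=1,
\]
where $y$ is a vector of unknown functions in $\hinf$ and $H$ is affine in $(z,y)$ with rational coefficients. An \emph{$\eta$-solution} satisfies it with $-\eta I$ on the right. Any finite list of Hermitian matrix inequalities with rational coefficients that are affine in $z,y,\bar z,\bar y$ forms a block diagonal system.

\begin{lemma}\label{lem:compress}
Given a system, a bound $R$, and $\eta\in(0,1)$, let $R_1\ge1$ bound $\norm{H}$ for $|z|\le1$ and $|y_i|\le R$, and put $\varepsilon=\eta^2/(320R_1^2)$. In polynomial time one can construct $\kappa$ and three specifications as in Theorem~\ref{thm:three} such that:
\begin{itemize}
\item[(i)] if the system has a solution with $\norm{y_i}_\infty\le R$, then Assumption~\ref{ass} holds;
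\item[(ii)] if $Y$ is $\varepsilon$-feasible, then the system has an $\eta$-solution with $\deg y_i\le\deg Y$ for all $i$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $t=\eta/(8R_1^2)$, so that $t^2R_1^2=5\varepsilon$, and let $X=(I-tH)/(1+5\varepsilon)$. A solution bounded by $R$ has $\norm{X}_\infty\le1$. Conversely, $\norm{X}_\infty\le1+5\varepsilon$ implies $H+H^*\succeq-(30\varepsilon/t)I\succeq-\eta I$. As $y$ varies, $X$ ranges over $X_0(z)+\mathcal L$ for a fixed subspace $\mathcal L$. Let $Q$ be the orthogonal projection onto $\mathcal L^\perp$, acting on vectorized matrices.

We first express the constraint using a diagonal unknown. For each position $(a,b)$ of $X$, take the rank one matrix
\[
\mat{e_a\\ Q\,\mathrm{vec}(e_ae_b^\top)/\varepsilon}\mat{e_b^\top&1} .
\]
Add one matrix unit for each position of the two off-diagonal blocks. The combinations of all these rank one matrices have the form $UYV$, with $U,V$ constant and $Y$ diagonal. Their diagonal blocks are $Z$ and $Q\,\mathrm{vec}(Z)/\varepsilon$ for an arbitrary $Z$, and their off-diagonal blocks are arbitrary.

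Now let $Y$ be a full matrix. With $\Delta=\diag(N,N^2,\dots)$, impose
\[
\norm{\diag(X_0,0)+UYV}_\infty\le1,\qquad\norm{\Delta Y\Delta^{-1}}_{\nu_2}\le R_2,\qquad\norm{\Delta^{-1}Y\Delta}_{\nu_3}\le R_2 .
\]
A solution of the system gives a diagonal $Y_\circ$ for which the first matrix is $\diag(X,0)$. We choose $R_2$ as an a priori bound on both norms of $Y_\circ$. It does not depend on $N$. This proves (i).

For (ii), the last two specifications force the off-diagonal entries of $Y$ to have $\htwo$ norm at most $2R_2/N$. Those of $Y(\rho\,\cdot)$ are then bounded by $2R_2/(N\sqrt{1-\rho})$. Choose $\rho$ so that $\norm{X_0(\rho\,\cdot)-X_0}_\infty\le\varepsilon$. Then choose $N$ so large that deleting these entries changes $UY(\rho\,\cdot)V$ by at most $\varepsilon$. All of these numbers have polynomially many bits.

By the maximum principle, the diagonal of $Y(\rho\,\cdot)$ satisfies the first specification to within $3\varepsilon$. Thus $\norm{X_0+Z}\le1+3\varepsilon$ and $|Q\,\mathrm{vec}(Z)|\le2\varepsilon$. Projecting $Z$ onto $\mathcal L$ gives $\norm{X}_\infty\le1+5\varepsilon$. Each $y_i$ is a fixed linear functional of $Y(\rho\,\cdot)$, so its degree is at most $\deg Y$.
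\end{proof}

\subsection{Repeated squaring}

Let $\mathsf M(\theta,v,g)$ denote the inequality
\[
\mat{2I&Z\\Z^*&I}\succeq0,\qquad Z=\mat{1&\theta\\v&-g} .
\]
It holds if $|\theta|=1$, $|v|\le1$, and $g=\theta v$, since the rows of $Z$ are then orthogonal.

\begin{lemma}\label{lem:square}
Suppose that $\mathsf M(\theta,v,g)$ holds up to $\eta$, and that $|\theta-\zeta|\le\delta$, where $|\zeta|=1$ and $\eta\le\delta\le1$. Then $|v|\le3$ and $|g-\zeta v|\le9\sqrt\delta$. If $v=\theta$, then $|g-\zeta^2|\le21\delta$.
\end{lemma}

\begin{proof}
We have $ZZ^*\preceq(2+4\delta)I$, so $|v|,|g|\le3$. With $e=|v-g\bar\theta|$, the determinant condition gives
\[
e^2\le6\delta\,(2+4\delta-|v|^2-|g|^2)\le36\delta .
\]
Also $|g-\zeta v|\le e+3\delta$, which proves the first claim. If $v=\theta$, then $|v|^2\ge1-2\delta$ and $|g|^2\ge1-8\delta-2e$. Hence $e^2\le6\delta(14\delta+2e)$, so $e\le17\delta$ and $|g-\zeta^2|\le e+4\delta\le21\delta$.
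\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}(a)]
Put $\theta_0=z$ and impose $\mathsf M(\theta_j,\theta_j,\theta_{j+1})$ for $0\le j<k$. This system has the solution $\theta_j=z^{2^j}$. With $\eta=21^{-k}/2$, Lemma~\ref{lem:square} shows that every $\eta$-solution satisfies $\norm{\theta_k-z^{2^k}}_\infty\le1/2$. If $\theta_k$ is rational, it has $2^k$ zeros in the disk by Rouch\'e's theorem. Now apply Lemma~\ref{lem:compress} with $R=1$ and $R_1=\calO(1)$.
\end{proof}

\subsection{Evaluating a quantified formula}

The use of points of the unit circle to represent truth assignments goes back to Plaisted \cite{plaisted}. Here we also use bounds on the bandwidth to enforce the order of the quantifiers.

\begin{proof}[Proof of Theorem~\ref{thm:three}(b)]
Deciding a quantified Boolean formula in prenex conjunctive normal form is PSPACE-complete \cite{sm}. Let the formula have $k$ variables, with $k$ larger than an absolute constant, and put $M=4^k$.

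\emph{The system.} Include the squaring chain above with $2k^2$ steps. Let $x_j$ be the real part of the unknown representing $z^{M^j}$, with $x_j=1$ meaning true and $x_j=-1$ meaning false. Introduce real functions $v_0,\dots,v_k$ and $p_1^\pm,\dots,p_k^\pm$, each the real part of a new unknown. Impose $v_0\le0$ and
\begin{align*}
v_k&\ge1-\textstyle\sum(1\pm x_i)/2&&\text{for each clause, summing over its literals }\pm x_i,\\
p_j^\pm&\ge v_j-(1\mp x_j)&&\text{for each }j,\\
v_{j-1}&\ge p_j^+,\quad v_{j-1}\ge p_j^-&&\text{if the $j$-th quantifier is universal},\\
v_{j-1}&\ge p_j^++p_j^--1&&\text{if it is existential}.
\end{align*}
Finally, impose $\mathsf M(\theta,p_j^\pm,g_j^\pm)$, where $\theta$ represents $z^{2M^{j-1}}$ and $g_j^\pm$ is a new unknown.

\emph{True formulas.} Let $v_j$ be the multilinear function of $x_1,\dots,x_j$ that equals $1$ at the partial assignments making the remaining formula false, and $0$ at the others. Let $p_j^\pm=v_j(x_1,\dots,x_{j-1},\pm1)$. The scalar inequalities are multilinear and hold at the vertices of $[-1,1]^k$, so they hold on the whole cube.

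With $x_j=\cos(M^j\omega)$, the function $p_j^\pm$ is a cosine polynomial of degree at most $2M^{j-1}$ with values in $[0,1]$. So $g_j^\pm=z^{2M^{j-1}}p_j^\pm$ is analytic. This gives a solution in which all unknowns are bounded by $R=2^{\calO(k)}$.

\emph{False formulas.} Suppose that there is an $\eta$-solution with $\eta=2^{-Ck^2}$, for a large constant $C$. For $\beta\in\{0,1\}^k$, let $I_\beta$ be the arc of length $M^{-k-1}$ centered at $\pi\sum_j\beta_jM^{-j}$, and let $\langle\cdot\rangle_\beta$ denote the average over it. By Lemma~\ref{lem:square}, $\langle x_j\rangle_\beta=(-1)^{\beta_j}+\calO(1/M)$.

The same lemma shows that $z^{2M^{j-1}}p_j^\pm$ is uniformly within $M^{-k-2}$ of an analytic function. As $p_j^\pm$ is real, it is within $2M^{-k-2}$ in $L^2$ of its Fourier partial sum of degree $2M^{j-1}$. The averages of the two functions over any $I_\beta$ thus differ by $\calO(1/M)$. The partial sum is bounded by $\calO(k^2)$, because $|p_j^\pm|\le3$ and the Lebesgue constants grow logarithmically. If $\beta$ and $\beta'$ agree in their first $j-1$ bits, then their arcs are $\calO(M^{-j})$ apart. Bernstein's inequality then gives
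\[
|\langle p_j^\pm\rangle_\beta-\langle p_j^\pm\rangle_{\beta'}|=\calO(k^2/M) .
\]

We claim that $\langle v_j\rangle_\beta\ge1-e_j$ whenever the first $j$ bits of $\beta$ make the remaining formula false, where $e_k=\calO(k/M)$ and $e_{j-1}=2e_j+\calO(k^2/M)$. For $j=k$, this follows from a violated clause. For the inductive step, suppose that the first $j-1$ bits of $\beta$, followed by $x_j=\pm1$, make the formula false. Average the inequality for $p_j^\pm$ over an arc with that prefix, and transfer the bound to $I_\beta$ by the last display. This gives $\langle p_j^\pm\rangle_\beta\ge1-e_j-\calO(k^2/M)$. A false universal formula has at least one such sign, and a false existential formula has both. In either case, the inequality for $v_{j-1}$ proves the claim.

Since the whole formula is false, $\langle v_0\rangle_\beta\ge1-\calO(2^kk^2/M)>1/2$. This contradicts $v_0\le\eta$. Lemma~\ref{lem:compress} now completes the reduction.
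\end{proof}

\end{document}
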